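# THE ALMOST EVERYWHERE HÖLDER DEGREE OF STRONGLY CONVEX VECTOR EQUILIBRIUM PROBLEMS, AND CONVERSE STABILITY THEOREMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study monotone weak vector equilibrium problems with $m$ Lipschitz, strongly convex criteria and solvable scalarizations. The constraints depend on finitely many parameters in a semiconvex way, which covers Lipschitz maps with convex graph and smoothly parametrized convex inequality systems with a uniform Slater point. We prove that the best Hölder degree guaranteed for the solution set at almost every parameter is $1$ for one criterion, $2/3$ for two criteria, and $1/2$ for three or more. We also prove converse stability theorems. For a sliding half-space constraint in a Hilbert space, the tangential solution paths of Lipschitz, monotone, strongly convex scalar problems are exactly the $W^{1,2}$ curves. Under strong quasiconvexity they are exactly the $1/2$-Hölder curves. Finally, we characterize the solution maps of any Lipschitz, strongly monotone variational inequality in a Hilbert space under Lipschitz convex constraints.

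**Keywords.** Hölder degree; Scalarization; Solution map; Strong quasiconvexity; Vector equilibrium problem.

**2020 Mathematics Subject Classification.** 49K40, 90C29, 90C31, 90C33.

## 1. Introduction

Optimization problems, variational inequalities and noncooperative games can all be written as equilibrium problems [1]. When there are several criteria, the solutions usually form a whole set of trade-offs. A basic task of stability theory is to determine how fast this set moves when the constraints change.

Most quantitative answers are Hölder estimates. Yen [2] obtained the degree $1/2$ for strongly monotone variational inequalities with Lipschitz data, and Lee, Kim, Lee and Yen [3] treated vector variational inequalities by scalarization. Equilibrium problems were studied under conditions of strong monotonicity type in [4], under strong convexity in [5, 6], and under strong quasiconvexity in [7]. Our starting point is the paper of Anh, Dai, Duy, Linh and Tam [8] on weak vector problems. It gives the degree $\alpha\delta/\beta$ when the constraints are $\alpha$-Hölder and the objective is monotone, convex-like, $\delta$-Hölder and strongly quasiconvex of order $\beta$. In the standard case $\alpha=\delta=1$, $\beta=2$, the degree is again $1/2$.

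Lipschitz estimates are available under additional constraint qualifications and second-order conditions [9, 10]. In general they fail, as simple examples show [11, 12]. However, such examples exhibit the failure near one exceptional parameter. They leave two questions unanswered. How stable is the solution set at a typical parameter? And which maps actually occur as solution maps?

Our main result answers the first question for strongly convex problems with semiconvex constraints (Definition 2.3). The answer depends on the number of criteria:

| Number of criteria | $1$ | $2$ | $\ge3$ |
|---|---|---|---|
| Best degree guaranteed at almost every parameter | $1$ | $2/3$ | $1/2$ |

Theorem 3.1 proves these degrees in every normed decision space. Theorem 3.2 gives vector optimization problems in dimension at most four for which they are not exceeded at any parameter.

We answer the second question in two settings. Theorem 4.1 is a converse to the estimate of [8]: in a suitably uniformly convex space, every $\delta/\beta$-Hölder curve in the unit ball is the tangential part of a solution path for a sliding half-space constraint. Thus relaxing strong convexity to strong quasiconvexity preserves the worst-case degree but destroys the almost everywhere improvement. Theorem 4.2 describes all solution maps of a Lipschitz, strongly monotone variational inequality under Lipschitz convex constraints.

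The closest earlier result known to us is due to Ross and Witt Nyström [13]. They proved almost everywhere differentiability of the minimizer of a scalar function under a joint convexity condition that is strong in the decision variable. For scalar optimization in finite dimensions, the first entry of the table is essentially theirs. Equilibrium problems have no value function, so we work with monotone multiplier maps, whose regularity theory is classical [14, 15]. Our constructions use envelopes in the manner of McShane [16], Robinson's error bound argument [17], and series of Takagi type [18]. To our knowledge, the dependence on the number of criteria and the two converse theorems are new.

Section 2 fixes the setting. Section 3 determines the almost everywhere degree. Section 4 contains the converse theorems, together with examples showing that the main assumptions of Section 3 are needed. Section 5 lists what remains open.

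## 2. Preliminaries

All spaces are real. We write $\|\cdot\|$ for the norm of a normed space, $|\cdot|$ for the Euclidean norm, and $d(x,B)$ for the distance from $x$ to a set $B$. The Pompeiu–Hausdorff distance is denoted by $\mathscr H$, and Hausdorff dimension by $\dim_H$. The unit simplex of $\mathbb R^m$ is $\Sigma$. Cubes are closed and parallel to the axes.

### 2.1. Statement of problems

Unless stated otherwise, $A$ is a nonempty bounded convex subset of a normed space $X$, and $\Lambda\subset\mathbb R^k$ is bounded and convex with nonempty interior. The map $K:\Lambda\rightrightarrows A$ has nonempty convex values, and $f=(f_1,\dots,f_m):A\times A\to\mathbb R^m$ satisfies $f(x,x)=0$. We consider the problem

(WEP) Find $\bar x\in K(\lambda)$ such that $f(\bar x,y)\notin-\operatorname{int}\mathbb R^m_+$ for all $y\in K(\lambda)$.

Its solution set is $S(\lambda)$. If $f(x,y)=g(y)-g(x)$, this is the vector optimization problem (VOP) with objective $g$.

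For $\xi\in\Sigma$, put $f_\xi=\sum_i\xi_if_i$ and
$$\Pi_\xi(\lambda)=\{x\in K(\lambda)\mid f_\xi(x,y)\ge0\ \text{ for all }y\in K(\lambda)\}.$$
By Ky Fan's inequality, this set is nonempty if $K(\lambda)$ is compact and each $f_i$ is continuous, and convex in its second argument. The next fact follows from the separation theorem; compare [8, Lemma 3.4].

**Lemma 2.1.** *If every $f_i(x,\cdot)$ is convex, then $S(\lambda)=\bigcup_{\xi\in\Sigma}\Pi_\xi(\lambda)$.*

### 2.2. Convexity and related concepts

For $t\in[0,1]$, write $x_t=(1-t)x_1+tx_2$, and similarly $\lambda_t$.

**Definition 2.1.** (See [8]) Let $h,\beta>0$. A function $g:A\to\mathbb R$ is *$h.\beta$-strongly convex* if
$$g(x_t)\le(1-t)g(x_1)+tg(x_2)-ht(1-t)\|x_1-x_2\|^\beta$$
for all $x_1,x_2\in A$ and $t\in[0,1]$. It is *$h.\beta$-strongly quasiconvex* if this holds with $\max\{g(x_1),g(x_2)\}$ in place of $(1-t)g(x_1)+tg(x_2)$.

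**Definition 2.2.** The map $f$ is *monotone* if $f_i(x,y)+f_i(y,x)\le0$ for all $i$ and all $x,y\in A$.

**Definition 2.3.** The map $K$ is *semiconvex* if $K(\lambda)=\{x\in A\mid G(x,\lambda)=0\}$ for a function $G:A\times\Lambda\to\mathbb R_+$ which, for some $l,\rho\ge0$, satisfies
$$d(x,K(\lambda))\le G(x,\lambda),\qquad |G(x,\lambda_1)-G(x,\lambda_2)|\le l|\lambda_1-\lambda_2|, \tag{2.1}$$
and
$$G(x_t,\lambda_t)\le(1-t)G(x_1,\lambda_1)+tG(x_2,\lambda_2)+\rho t(1-t)|\lambda_1-\lambda_2|\big(|\lambda_1-\lambda_2|+\|x_1-x_2\|\big). \tag{2.2}$$

By (2.1), a semiconvex map is Lipschitz with respect to $\mathscr H$.

**Example 2.1.** A Lipschitz map with convex graph is semiconvex. Indeed, $G(x,\lambda)=d(x,K(\lambda))$ is then jointly convex.

**Example 2.2.** Let $K(\lambda)=\{x\in A\mid c_j(x,\lambda)\le0,\ j\in J\}$, where $J$ is any index set, each $c_j(\cdot,\lambda)$ is convex, and $\sup_jc_j$ is finite. Suppose that the gradients $\nabla_\lambda c_j$ are bounded and Lipschitz on $A\times\Lambda$, uniformly in $j$. Suppose also that some $\hat x\in A$ satisfies $c_j(\hat x,\lambda)\le-\sigma<0$ for all $j$ and $\lambda$. Then $K$ is semiconvex, with
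$$G=\sigma^{-1}(\operatorname{diam}A)\max\{0,\sup\nolimits_jc_j\}.$$
Indeed, if $\gamma=\sup_jc_j(x,\lambda)>0$, then $x+\frac{\gamma}{\gamma+\sigma}(\hat x-x)\in K(\lambda)$. Together with the gradient bound, this gives (2.1). For (2.2), start from
$$c_j(x_t,\lambda_t)\le(1-t)c_j(x_1,\lambda_t)+tc_j(x_2,\lambda_t)$$
and expand the two terms at $\lambda_1$ and $\lambda_2$, respectively. The first-order terms add up to
$$t(1-t)\langle\nabla_\lambda c_j(x_1,\lambda_1)-\nabla_\lambda c_j(x_2,\lambda_2),\lambda_2-\lambda_1\rangle,$$
and the remainders are $O(t(1-t)|\lambda_1-\lambda_2|^2)$. Hence the $c_j$ satisfy (2.2) with a common constant, and the inequality passes to $G$.

### 2.3. Hölder continuity and related concepts

**Definition 2.4.** The *Hölder degree* of $S$ at $\lambda$ is
$$\deg S(\lambda)=\sup\{\tau\ge0\mid\mathscr H(S(\nu),S(\lambda))=O(|\nu-\lambda|^\tau)\text{ as }\nu\to\lambda\}.$$

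We also set
$$\omega(\lambda,r)=\sup_{\nu\in\Lambda,\ |\nu-\lambda|\le r}\mathscr H(S(\nu),S(\lambda)),\qquad\tau_m=\max\Big\{\frac2{m+1},\frac12\Big\}.$$

## 3. The Almost Everywhere Hölder Degree of the Solution Maps

The following assumptions are used in this section.

- (A1) $K$ is semiconvex.
- (A2) There are $h,L>0$ such that every $f_i(x,\cdot)$ is $h.2$-strongly convex and $L$-Lipschitz on $A$.
- (A3) $f$ is monotone.
- (A4) $\Pi_\xi(\lambda)\ne\emptyset$ for all $\xi\in\Sigma$ and $\lambda\in\Lambda$.

Two lemmas prepare the main theorem. The first controls each scalarized solution by a monotone map on the parameter space.

**Lemma 3.1.** *Under* (A1)–(A4), *each $\Pi_\xi(\lambda)$ is a singleton $\{u_\xi(\lambda)\}$, and*
$$\|u_\xi(\lambda)-u_\zeta(\lambda)\|\le\frac L{2h}\|\xi-\zeta\|_1. \tag{3.1}$$
*Moreover, there are a constant $B$, independent of $\xi$, and maps $M_\xi:\Lambda\to\mathbb R^k$ with $|M_\xi|\le B$ such that*
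$$h\|u_\xi(\lambda)-u_\xi(\nu)\|^2\le\langle M_\xi(\lambda)-M_\xi(\nu),\lambda-\nu\rangle\qquad(\lambda,\nu\in\Lambda). \tag{3.2}$$

*Proof.* Let $u\in\Pi_\xi(\lambda)$ and $y\in K(\lambda)$. Then
$$0\le f_\xi(u,u+t(y-u))\le tf_\xi(u,y)-ht(1-t)\|y-u\|^2.$$
Dividing by $t$ and letting $t\downarrow0$ gives $f_\xi(u,y)\ge h\|y-u\|^2$. If $v\in\Pi_\zeta(\lambda)$, monotonicity now yields
$$2h\|u-v\|^2\le f_\xi(u,v)+f_\zeta(v,u)\le f_\xi(u,v)-f_\zeta(u,v)\le L\|\xi-\zeta\|_1\|u-v\|.$$
This proves uniqueness and (3.1).

Fix $\xi$ and $\lambda$, and let $u=u_\xi(\lambda)$. With $c=L\rho+L^2\rho^2/(2h)$, define
$$\Theta(y,\nu)=f_\xi(u,y)+LG(y,\nu)+c|\nu-\lambda|^2\qquad(y\in A,\ \nu\in\Lambda).$$
By (A2), (2.2) and the inequality $L\rho ab\le\frac h2a^2+\frac{L^2\rho^2}{2h}b^2$, we have
$$\Theta(y_t,\nu_t)\le(1-t)\Theta(y_1,\nu_1)+t\Theta(y_2,\nu_2)-\frac h2t(1-t)\|y_1-y_2\|^2. \tag{3.3}$$
Also,
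$$\Theta(y,\lambda)\ge f_\xi(u,y)+L\,d(y,K(\lambda))\ge0=\Theta(u,\lambda).$$
Hence $w(\nu)=\inf_{y\in A}\Theta(y,\nu)$ is convex and vanishes at $\lambda$. It is Lipschitz with constant $B_0=Ll+2c\operatorname{diam}\Lambda$, so it has a convex $B_0$-Lipschitz extension to $\mathbb R^k$. Therefore it has a subgradient $\eta(\lambda)$ at $\lambda$ with $|\eta(\lambda)|\le B_0$.

The function $\Theta(y,\nu)-\langle\eta(\lambda),\nu-\lambda\rangle$ is nonnegative, vanishes at $(u,\lambda)$, and satisfies (3.3). As in the first paragraph, it is at least $\frac h2\|y-u\|^2$. Taking $y=u_\xi(\nu)$, we obtain
$$\frac h2\|u_\xi(\nu)-u_\xi(\lambda)\|^2\le f_\xi(u_\xi(\lambda),u_\xi(\nu))+c|\nu-\lambda|^2-\langle\eta(\lambda),\nu-\lambda\rangle.$$
Add the same inequality with $\lambda$ and $\nu$ interchanged, and use (A3). This gives (3.2) with $M_\xi(\lambda)=\eta(\lambda)+2c\lambda$. □

For a cube $\Lambda_0\subset\operatorname{int}\Lambda$ and $r>0$, put $\Gamma_r=\Lambda_0\cap r\mathbb Z^k$ and $Q_r(\lambda)=\lambda+[-2r,2r]^k$.

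**Lemma 3.2.** *Let $M:\Lambda\to\mathbb R^k$ satisfy $|M|\le B$ and*
$$b(\nu,\nu'):=\langle M(\nu)-M(\nu'),\nu-\nu'\rangle\ge0\qquad(\nu,\nu'\in\Lambda).$$
*There are $C,r_0>0$, depending only on $\Lambda_0$ and $\Lambda$, such that*
$$\sum_{\lambda\in\Gamma_r}\ \sup_{\nu,\nu'\in Q_r(\lambda)}b(\nu,\nu')\le CBr^{2-k}\qquad(0<r<r_0).$$

*Proof.* Let $w_i=Ne_i$ for $1\le i\le k$, and $w_0=-N\sum_ie_i$. Choose the integer $N$ so large that all barycentric coordinates of all points of $[-2,2]^k$, with respect to $w_0,\dots,w_k$, lie between $\frac2{3(k+1)}$ and $\frac4{3(k+1)}$. For small $r$ and $\lambda\in\Gamma_r$, the points $y_i=\lambda+rw_i$ belong to $\Lambda$.

Write $\nu,\nu'\in Q_r(\lambda)$ in barycentric coordinates as $\nu=\sum c_iy_i$ and $\nu'=\sum c_i'y_i$. Then $2c_j-c_j'\ge0$ and
$$\nu-\nu'=\sum_j(2c_j-c_j')(y_j-\nu).$$
Put $B_{ji}=\langle M(y_j),y_j-y_i\rangle$. Monotonicity gives
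$$\langle M(\nu),\nu-\nu'\rangle\le\sum_j(2c_j-c_j')\langle M(y_j),y_j-\nu\rangle=\sum_{i,j}(2c_j-c_j')c_iB_{ji}.$$
Add the same inequality with $\nu$ and $\nu'$ interchanged. The resulting coefficient of $B_{ji}$ is
$$2c_ic_j+2c_i'c_j'-c_ic_j'-c_i'c_j.$$
It is symmetric in $i,j$, and it is at most $1$ when $i\ne j$. Since $B_{ii}=0$ and $B_{ij}+B_{ji}=b(y_i,y_j)\ge0$, we conclude that
$$b(\nu,\nu')\le\sum_{i<j}b(\lambda+rw_i,\lambda+rw_j).$$

For fixed $i,j$, the sum of the corresponding terms over $\lambda\in\Gamma_r$ equals
$$r\Big\langle\sum_{\nu\in\Gamma_r+rw_i}M(\nu)-\sum_{\nu\in\Gamma_r+rw_j}M(\nu),\ w_i-w_j\Big\rangle.$$
The two index sets have a symmetric difference of cardinality $O(r^{1-k})$, and the estimate follows. □

**Theorem 3.1.** *Assume* (A1)–(A4). *Then the following statements hold.*

(a) *For every cube $\Lambda_0\subset\operatorname{int}\Lambda$, there is a constant $C$ such that, for all small $r$,*
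$$\int_{\Lambda_0}\omega(\lambda,r)^{m+1}\,d\lambda\le Cr^2.$$

(b) *If $\frac12<\tau<\frac2{m+1}$, then*
$$\dim_H\{\lambda\in\Lambda\mid\deg S(\lambda)<\tau\}\le k-2+(m+1)\tau.$$

(c) *We have $\deg S(\lambda)\ge\frac12$ for every $\lambda$, and $\deg S(\lambda)\ge\tau_m$ for almost every $\lambda$.*

*Proof.* We proceed in three steps.

*Step 1. A bound uniform in the weights.* For small $r$ and $\lambda\in\Gamma_r$, set
$$D_\lambda(\xi)=\sup_{\nu,\nu'\in Q_r(\lambda)}\|u_\xi(\nu)-u_\xi(\nu')\|.$$
By (3.1), $D_\lambda$ is $(L/h)$-Lipschitz on $\Sigma$ for $\|\cdot\|_1$. Let $D_\lambda^*$ be its maximum, attained at $\xi^*$.

Fix $c_0>0$ with $c_0\operatorname{diam}A\le1$ and $4Lc_0\le h$, and put $s=c_0D_\lambda^*\le1$. On the simplex $\xi^*+s(\Sigma-\xi^*)\subset\Sigma$ we have $D_\lambda\ge D_\lambda^*/2$. With $d\xi$ denoting normalized Lebesgue measure on $\Sigma$, it follows that
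$$\int_\Sigma D_\lambda(\xi)^2\,d\xi\ge\frac{c_0^{m-1}}4(D_\lambda^*)^{m+1}.$$
On the other hand, (3.2) and Lemma 3.2 give $\sum_{\lambda\in\Gamma_r}D_\lambda(\xi)^2\le C_1r^{2-k}$, with $C_1$ independent of $\xi$. Integrating in $\xi$, we get
$$\sum_{\lambda\in\Gamma_r}(D_\lambda^*)^{m+1}\le C_2r^{2-k}. \tag{3.4}$$

*Step 2. The integral estimate.* Each $\bar\lambda\in\Lambda_0$ lies in $\lambda+[-r,r]^k$ for some $\lambda\in\Gamma_r$. The ball of radius $r$ about $\bar\lambda$ is then contained in $Q_r(\lambda)$. By Lemma 2.1,
$$\omega(\bar\lambda,r)\le D_\lambda^*. \tag{3.5}$$
Multiplying (3.4) by $(2r)^k$ proves (a).

*Step 3. The exceptional set.* Suppose that $\bar\lambda\in\Lambda_0$ and $\deg S(\bar\lambda)<\tau$. Then $\omega(\bar\lambda,r)>r^\tau$ for infinitely many $r=2^{-n}$. By (3.5), for each such small $r$ the point $\bar\lambda$ belongs to a cube $Q_r(\lambda)$ with $D_\lambda^*>r^\tau$. By (3.4), there are at most $C_2r^{2-k-(m+1)\tau}$ of these cubes.

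If $s>k-2+(m+1)\tau$, the $s$-th powers of their diameters are summable over all $n$. Hence the exceptional subset of $\Lambda_0$ has zero $s$-dimensional Hausdorff measure. Countably many cubes cover $\operatorname{int}\Lambda$, and
$$\dim_H\partial\Lambda=k-1<k-2+(m+1)\tau.$$
This proves (b).

Finally, (3.2) and Lemma 2.1 give $\mathscr H(S(\lambda),S(\nu))^2\le(2B/h)|\lambda-\nu|$. Thus the degree is at least $1/2$ everywhere. For $m\le2$, the rest of (c) follows from (b) along a sequence $\tau\uparrow2/(m+1)$. □

**Remark 3.1.** For $m=1$, the estimate $\|u(\nu)-u(\lambda)\|=O(|\nu-\lambda|)$ itself holds at almost every $\lambda$. This follows from (3.2) and Mignot's theorem [14] that a monotone map on an open subset of $\mathbb R^k$ is differentiable almost everywhere.

**Remark 3.2.** Theorem 3.1 applies to vector variational inequalities. Let $X$ be a Hilbert space, and let $F_i:A\to X$ be bounded with $\langle F_i(x)-F_i(y),x-y\rangle\ge2h\|x-y\|^2$. Then
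$$f_i(x,y)=\langle F_i(x),y-x\rangle+h\|y-x\|^2$$
satisfies (A2) and (A3). The quadratic term does not change the weak solutions, as one sees by moving $y$ towards $x$. Under (A1) and (A4), the degree $1/2$ therefore improves almost everywhere to $2/3$ for two operators.

We now show that the loss caused by additional criteria in Step 1 is unavoidable.

**Theorem 3.2.** *For every $m\ge1$ there are $n\le4$ and Lipschitz, $h.2$-strongly convex functions $g_1,\dots,g_m$ on $A=[0,1]^n$, for some $h>0$, with the following property. The problem* (VOP) *with*
$$K(\lambda)=\{x\in A\mid x_n\ge\lambda\},\qquad\lambda\in[0,1],$$
*satisfies* (A1)–(A4), *and $\deg S(\lambda)\le\tau_m$ for every $\lambda\in[0,1]$. In particular, $\deg S=\tau_m$ almost everywhere.*

*Proof.* Any problem of this form satisfies (A1)–(A4), by Example 2.1 and compactness. For $m=1$, take $n=1$ and $g_1(x)=x^2$. Repeating a criterion does not change $S$, so it remains to treat $m\in\{2,3\}$. Put $d=m-1$ and $n=d+2$.

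*Step 1. A family of Cantor sets.* For $j\ge1$, let $n_j=(j+1)^2$ and $p_j=2(j+1)^{2-d}$. Define
$$\ell_j=\prod_{i=1}^j\frac1{p_in_i^d},\qquad w_j=\prod_{i=1}^j\frac1{p_i},\qquad r_j=\prod_{i=1}^j\frac1{2n_i},$$
with $\ell_0=w_0=r_0=1$. Then
$$\ell_j=2^{-j}((j+1)!)^{-(d+2)},\qquad r_j=2^{-j}((j+1)!)^{-2},\qquad w_j\ell_j=r_j^2. \tag{3.6}$$

Start with $[0,1]$ at level $0$. Divide each interval of level $j-1$ into $p_jn_j^d$ closed intervals of length $\ell_j$, called its children. Group the children into $n_j^d$ classes of $p_j$ intervals, each class being symmetric about the midpoint of the parent. This is possible because $p_j$ is even. Label the classes by the elements of $\{0,\dots,n_j-1\}^d$.

For a sequence of labels $a=(a_1,a_2,\dots)$, select $[0,1]$ at level $0$. At level $j$, select the children with label $a_j$ of the intervals selected at level $j-1$. There are $1/w_j$ of them, and we call their union $E_j^a$. Put
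$$y_a=\sum_{j\ge1}2r_ja_j.$$
Since $2r_i(n_i-1)\le r_{i-1}-r_i$, each coordinate of $\sum_{i>j}2r_ia_i$ lies in $[0,r_j]$. Hence $y_a\in[0,1]^d$, and
$$|y_a-y_{a'}|\ge r_j\quad\text{if $a$ and $a'$ first differ at index $j$.} \tag{3.7}$$

*Step 2. Convex functions and oscillating paths.* Let $V_j^a$ be the $C^1$ function on $[0,1]$ which vanishes at $0$ together with its derivative, and whose second derivative is the probability density $(w_j/\ell_j)\mathbf 1_{E_j^a}$. Let $\zeta_j^a$ be the symmetric tent function of height $1$ on each selected interval of level $j$, and zero elsewhere. Define
$$V_a=\sum_{j\ge1}2^{-j}V_j^a,\qquad z_a=\sum_{j\ge1}2^{-j}r_j\zeta_j^a.$$
Then $0\le V_a'\le1$ and $0\le z_a\le1$. We claim that, for a constant $c>0$ and all $a,a',s,t$,
$$|z_a(t)-z_a(s)|^2\le8\big[V_a(t)-V_a(s)-V_a'(s)(t-s)\big], \tag{3.8}$$
$$|V_a(t)-V_{a'}(t)|+|z_a(t)-z_{a'}(t)|^2\le c|y_a-y_{a'}|^2. \tag{3.9}$$

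To prove (3.8), let $e$ be the measure of the part of $E_j^a$ between $s$ and $t$. Then $|\zeta_j^a(t)-\zeta_j^a(s)|\le2e/\ell_j$. Taylor's formula with integral remainder and (3.6) give
$$V_j^a(t)-V_j^a(s)-(V_j^a)'(s)(t-s)\ge\frac{w_j}{\ell_j}\cdot\frac{e^2}2\ge\frac{r_j^2}8|\zeta_j^a(t)-\zeta_j^a(s)|^2.$$
Now sum with the weights $2^{-j}$ and apply Jensen's inequality.

To prove (3.9), note that for $i\ge j$ the densities $(V_i^a)''$ and $(V_j^a)''$ vanish outside $E_j^a$. On each selected interval of level $j$ they have the same mass $w_j$. They also have the same barycenter there, because all classes are symmetric. Consequently, $V_i^a-V_j^a$ and its derivative vanish at all endpoints of level $j$, and
$$|V_i^a-V_j^a|\le w_j\ell_j=r_j^2.$$
If $a$ and $a'$ first differ at index $j$, their terms of level below $j$ coincide. Comparing the remaining terms with $V_{j-1}^a=V_{j-1}^{a'}$, we get
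$$|V_a-V_{a'}|\le2^{2-j}r_{j-1}^2=2^{4-j}(j+1)^4r_j^2,\qquad|z_a-z_{a'}|\le r_j.$$
The sequence $2^{-j}(j+1)^4$ is bounded, so (3.9) follows from (3.7).

*Step 3. The criteria.* Write points of $A$ as $(y,z,t)\in[0,1]^d\times[0,1]\times[0,1]$, and set
$$\varphi(y,z,t)=\sup_{a,\ s\in[0,1]}\Big\{V_a(s)+V_a'(s)(t-s)+\tfrac1{16}(z-z_a(s))^2-2c|y-y_a|^2\Big\}.$$
For every $a$ we have
$$\varphi(y,z,t)\ge V_a(t)+\tfrac1{16}(z-z_a(t))^2-2c|y-y_a|^2, \tag{3.10}$$
$$\varphi(y,z_a(t),t)\le V_a(t)+2c|y-y_a|^2. \tag{3.11}$$
The first inequality comes from $s=t$. For the second, use
$$\tfrac1{16}(z_a(t)-z_{a'}(s))^2\le\tfrac18(z_{a'}(t)-z_{a'}(s))^2+\tfrac18(z_a(t)-z_{a'}(t))^2.$$
By (3.8) and (3.9), the term indexed by $(a',s)$ is at most
$$V_a(t)+c|y_a-y_{a'}|^2-2c|y-y_{a'}|^2\le V_a(t)+2c|y-y_a|^2.$$

Choose $v_1,\dots,v_m\in\mathbb R^d$ whose convex hull contains $[0,1]^d$, and define
$$g_i(y,z,t)=\varphi(y,z,t)+t^2+3c|y-v_i|^2.$$
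Each $g_i$ is a supremum of uniformly Lipschitz quadratic polynomials with the common quadratic part $c|y|^2+z^2/16+t^2$. Hence it is Lipschitz and strongly convex. It is also strictly increasing in $t$.

*Step 4. The motion of the solution set.* Given $a$, choose $\xi\in\Sigma$ with $\sum\xi_iv_i=y_a$. Up to an additive constant,
$$\sum_i\xi_ig_i=\varphi+t^2+3c|y-y_a|^2.$$
By (3.10), the right-hand side is at least $V_a(\lambda)+\lambda^2$ on $K(\lambda)$. By (3.11), this value is attained at $(y_a,z_a(\lambda),\lambda)$. This point therefore belongs to $S(\lambda)$.

Now let $(y,z,t)\in S(\nu)$. Then $t=\nu$, and $z$ minimizes $\varphi(y,\cdot,\nu)$ on $[0,1]$, since otherwise all criteria could be decreased at once. Inequalities (3.10) and (3.11) give $|z-z_a(\nu)|\le8\sqrt c\,|y-y_a|$. Thus
$$|z_a(\lambda)-z_a(\nu)|\le(1+8\sqrt c)\,\big|(y_a,z_a(\lambda),\lambda)-(y,z,t)\big|.$$
Taking the infimum over $S(\nu)$, we obtain
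$$|z_a(\lambda)-z_a(\nu)|\le(1+8\sqrt c)\,\mathscr H(S(\lambda),S(\nu))\quad\text{for every }a. \tag{3.12}$$

Fix $\lambda\in[0,1]$. Choose nested intervals $I_j$ of level $j$ containing $\lambda$, and let $a$ be their sequence of labels. Every interval has an even number of children. Hence the tents of level below $j$ are affine on $I_j$, while those of level above $j$ vanish at its endpoints and midpoint. The value of $z_a$ at the midpoint of $I_j$ therefore exceeds the average of its endpoint values by exactly $2^{-j}r_j$. One of these three points, say $\nu_j$, satisfies
$$|\nu_j-\lambda|\le\ell_j,\qquad|z_a(\nu_j)-z_a(\lambda)|\ge2^{-j-1}r_j.$$
By (3.6), $2^{-j-1}r_j/\ell_j^\tau\to\infty$ whenever $\tau>2/(d+2)$. Now (3.12) gives $\deg S(\lambda)\le2/(d+2)=\tau_m$. □

## 4. Converse Theorems for the Solution Maps

Let $\beta\ge2$, and let $E$ be a normed space in which, for some $\kappa\in(0,1]$,
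$$\Big\|\frac{z+z'}2\Big\|^\beta\le\frac{\|z\|^\beta+\|z'\|^\beta}2-\kappa\|z-z'\|^\beta\qquad(z,z'\in E). \tag{4.1}$$
Hilbert spaces and $L^\beta$ spaces satisfy this with $\kappa=2^{-\beta}$. Give $X=E\times\mathbb R$ the sum norm. With $\mathbb B$ the closed unit ball of $E$, put
$$A=\mathbb B\times[0,1],\qquad K(\lambda)=\mathbb B\times[\lambda,1],\qquad\lambda\in[0,1].$$
We say that a monotone $f:A\times A\to\mathbb R$ with $f(x,x)=0$ *realizes* a curve $v:[0,1]\to\mathbb B$ if $S(\lambda)=\{(v(\lambda),\lambda)\}$ for all $\lambda$.

**Theorem 4.1.** *Assume* (4.1), *and let $v:[0,1]\to\mathbb B$. All conditions on $f(x,\cdot)$ below are understood uniformly in $x$.*

(a) *Let $0<\delta\le1$. The curve $v$ is realized by some $f$ with $f(x,\cdot)$ $\delta$-Hölder and $h.\beta$-strongly quasiconvex for some $h>0$ if and only if $v$ is $\delta/\beta$-Hölder.*

(b) *Let $\beta=2$. The curve $v$ is realized by some $f$ with $f(x,\cdot)$ Lipschitz and $h.2$-strongly convex for some $h>0$ if and only if*
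$$\sup_{0\le t_0<\dots<t_N\le1}\ \sum_{i=1}^N\frac{\|v(t_i)-v(t_{i-1})\|^2}{t_i-t_{i-1}}<\infty. \tag{4.2}$$
*For a Hilbert space $E$, condition* (4.2) *means that $v\in W^{1,2}(0,1;E)$.*

*Proof.* We use the following elementary fact. If a convex function lies at least $\gamma$ below a chord at its midpoint, then it lies at least $\theta(1-\theta)\gamma$ below the chord at the point with weights $1-\theta,\theta$.

*Step 1. Necessity.* For (a), we use the argument of [8]. Let $\lambda<\nu$, $x\in S(\lambda)$ and $x'\in S(\nu)$. Since $x'\in K(\lambda)$, we have $f(x,x')\ge0$, and so $f(x',x)\le0$. The midpoint $y$ of $x$ and $x'$ lies within $\nu-\lambda$ of $K(\nu)$. If $L$ is the Hölder constant, then
$$-L(\nu-\lambda)^\delta\le f(x',y)\le-\frac h4\|x-x'\|^\beta.$$
Thus $v$ is $\delta/\beta$-Hölder. For (b), inequality (3.2) with $k=m=1$ bounds each sum in (4.2) by $2B/h$.

*Step 2. The construction for* (a). Put $q=\beta/\delta$, and choose $c\in(0,\frac12]$ with $c\|v(r)-v(r')\|^q\le|r-r'|/2$. For $\varepsilon,\tau\ge0$, define
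$$\chi_\varepsilon(\tau)=\max\{\tau^{1/\delta},\varepsilon^{1-\delta}\tau\},$$
read as $\tau$ when $\delta=1$. This function is convex and nondecreasing in $\tau$ and vanishes at $0$, so it is superadditive. It is $1$-Lipschitz in $\varepsilon$, because for $\delta<1$ the second term is active only when $\tau\le\varepsilon^\delta$. Moreover, $\chi_\varepsilon(\sigma\tau)\ge\sigma^{1/\delta}\chi_\varepsilon(\tau)$ for $0\le\sigma\le1$.

For $x=(z,t)\in A$ and $a,s\in\mathbb R$, set
$$P(x,a,s)=t-a-s+\sup_{r\in[0,1]}\Big\{c\,\chi_{|s|}\big(\|z-v(r)\|^\beta\big)-\tfrac12|a-r|\Big\}.$$
The difference quotients of $P$ in $a$ and in $s$ lie in $[-\frac32,-\frac12]$. Hence the equations
$$P(x,g(x),0)=0,\qquad P(x,a,s_a(x))=0$$
define $g(x)$ and $s_a(x)$ uniquely. Define
$$f(x,y)=\vartheta\big(s_{g(x)}(y)\big),\qquad\vartheta(s)=\begin{cases}s^\delta,&s\ge0,\\-9|s|^\delta,&s<0.\end{cases}$$

All values of $a$ and $s$ occurring here are bounded, and on such ranges $P$ is uniformly Lipschitz in its first argument. So $f(x,\cdot)$ is uniformly $\delta$-Hölder.

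Comparison with $P(y,a,0)$ shows that $s_a(y)$ and $g(y)-a$ have the same sign, and that
$$\tfrac13|g(y)-a|\le|s_a(y)|\le3|g(y)-a|.$$
It follows that $f(x,x)=0$, that $f$ is monotone, and that $S(\lambda)$ is the set of minimizers of $g$ on $K(\lambda)$.

For $x=(z,t)\in K(\lambda)$ we have
$$P(x,\lambda,0)\ge t-\lambda+c\|z-v(\lambda)\|^q.$$
The choice of $c$ gives $P((v(\lambda),\lambda),\lambda,0)=0$. Thus $g\ge\lambda$ on $K(\lambda)$, with equality exactly at $(v(\lambda),\lambda)$. Hence $f$ realizes $v$.

*Step 3. Strong quasiconvexity.* Fix $a=g(x)$. Take distinct points $y_i=(z_i,t_i)\in A$, $i=1,2$, numbered so that $s_1\ge s_2$, where $s_i=s_a(y_i)$. Put
$$\varepsilon=|s_1|,\qquad R=\|y_1-y_2\|,\qquad y=(1-\theta)y_1+\theta y_2.$$
The positive constants $c_1,c_2,c_3$ below do not depend on $x,y_1,y_2,\theta$.

By (4.1) and superadditivity, each convex function $\chi_\varepsilon(\|\cdot-v(r)\|^\beta)$ lies at least $\kappa^{1/\delta}\chi_\varepsilon(\|z_1-z_2\|^\beta)$ below its chord at the midpoint of $[z_1,z_2]$. Also, $P(y_1,a,s_1)=0$ and $P(y_2,a,s_1)\le-(s_1-s_2)/2$. Therefore
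$$P(y,a,s_1)\le-\frac\theta2(s_1-s_2)-c\kappa^{1/\delta}\theta(1-\theta)\chi_\varepsilon(\|z_1-z_2\|^\beta),$$
and so
$$s_1-s_a(y)\ge c_1\theta(1-\theta)\big[s_1-s_2+\chi_\varepsilon(\|z_1-z_2\|^\beta)\big].$$

Subtracting the equations $P(y_i,a,s_i)=0$ gives $R\le c_2\max\{\|z_1-z_2\|,s_1-s_2\}$. If the maximum is the first term, use the scaling inequality for $\chi_\varepsilon$. If it is the second, use that $\chi_\varepsilon(R^\beta)=O(R)$ on bounded ranges. In both cases, with $c_3\le1$ and $e=\max\{R^q,\varepsilon\}$,
$$s_1-s_a(y)\ge\Delta:=c_3\theta(1-\theta)\chi_\varepsilon(R^\beta)=c_3\theta(1-\theta)R^\beta e^{1-\delta}.$$

Since $R^\beta\le e^\delta$, we have $\Delta\le e$. Thus $[s_1-\Delta,s_1]\subset[-2e,2e]$, and $\vartheta'\ge\delta(2e)^{\delta-1}$ almost everywhere on this interval. Consequently,
$$f(x,y)\le\vartheta(s_1-\Delta)\le\max\{f(x,y_1),f(x,y_2)\}-\delta2^{\delta-1}c_3\,\theta(1-\theta)R^\beta.$$
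This completes (a).

*Step 4. The construction for* (b). By the Cauchy–Schwarz inequality, (4.2) implies that $v$ is rectifiable and that its arc-length function also satisfies (4.2). By F. Riesz's characterization of $W^{1,2}$, there is $\eta\in L^2(0,1)$ with $\|v(t)-v(s)\|\le\int_s^t\eta$ for $s<t$. The uncentered Hardy–Littlewood maximal function $\eta^*$ also belongs to $L^2$.

Let $V(0)=V'(0)=0$ and $V''=2(\eta^*)^2$. Between $s$ and $t$ we have $\eta^*\ge\|v(t)-v(s)\|/|t-s|$. Hence
$$V(t)-V(s)-V'(s)(t-s)\ge\|v(t)-v(s)\|^2.$$
The function
$$g(z,t)=t^2+\sup_{s\in[0,1]}\big\{V(s)+V'(s)(t-s)+\|z-v(s)\|^2\big\}$$
is Lipschitz and strongly convex on $A$. It satisfies
$$g(z,t)\ge t^2+V(t)+\|z-v(t)\|^2,$$
with equality at $z=v(t)$. Its only minimizer on $K(\lambda)$ is therefore $(v(\lambda),\lambda)$, and $f(x,y)=g(y)-g(x)$ realizes $v$. □

In the next theorem the objective is given and the constraints are free. The parameter space is any metric space, so $\alpha$-Hölder constraints are included through the metric $\|\lambda-\nu\|^\alpha$, $0<\alpha\le1$.

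**Theorem 4.2.** *Let $X$ be a Hilbert space, let $F:X\to X$ be Lipschitz and strongly monotone, and let $(\Lambda,d)$ be a metric space. For a map $\lambda\mapsto u_\lambda\in X$, the following statements are equivalent.*

(a) *There is a map $K:\Lambda\rightrightarrows X$ with closed bounded convex values, Lipschitz with respect to $\mathscr H$, such that $u_\lambda\in K(\lambda)$ and $\langle F(u_\lambda),y-u_\lambda\rangle\ge0$ for all $\lambda$ and all $y\in K(\lambda)$.*

(b) *There is $l\ge0$ such that*
$$\langle F(u_\nu),u_\nu-u_\lambda\rangle\le l\,\|F(u_\nu)\|\,d(\lambda,\nu)\qquad(\lambda,\nu\in\Lambda).$$

*Proof.* If (a) holds with Lipschitz constant $l$, then $u_\lambda$ lies within $l\,d(\lambda,\nu)$ of $K(\nu)$. This gives (b).

Assume (b). Let $h$ and $L$ be the monotonicity and Lipschitz constants of $F$, and put $\sigma=h/L\le1$. The operator $F$ has a zero, which we translate to the origin. Set $n_\nu=F(u_\nu)/\|F(u_\nu)\|$, with $n_\nu=0$ if $u_\nu=0$. Then $\langle n_\nu,u_\nu\rangle\ge\sigma\|u_\nu\|$.

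Adding (b) for $(\lambda,\nu)$ and $(\nu,\lambda)$ gives
$$\sigma\|u_\lambda-u_\nu\|^2\le l\,d(\lambda,\nu)\big(2\|u_\lambda\|+\|u_\lambda-u_\nu\|\big).$$
So either $\|u_\lambda-u_\nu\|\le\|u_\lambda\|/6$, or $\|u_\lambda-u_\nu\|\le l'd(\lambda,\nu)$ with $l'=13l/\sigma$. In both cases,
$$\|u_\nu\|\ge\tfrac56\|u_\lambda\|-l'd(\lambda,\nu). \tag{4.3}$$

Define
$$G(x,\lambda)=\sup_{\nu\in\Lambda}\Big[\max\big\{\langle n_\nu,u_\nu-x\rangle,\ \|x\|-3\|u_\nu\|\big\}-3l'd(\lambda,\nu)\Big].$$
From (b), (4.3) and the identity $u_\nu-2u_\lambda=2(u_\nu-u_\lambda)-u_\nu$, we obtain
$$G(u_\lambda,\lambda)\le0,\qquad G(2u_\lambda,\lambda)\le-\frac\sigma2\|u_\lambda\|.$$
The function $G$ is finite, convex and $1$-Lipschitz in $x$, and $3l'$-Lipschitz in $\lambda$. Put $K(\lambda)=\{x\mid G(x,\lambda)\le0\}$. The term $\nu=\lambda$ shows that this closed convex set is bounded and that $u_\lambda$ solves the variational inequality on it.

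Let $x\in K(\nu)$ with $\gamma:=G(x,\lambda)>0$. Then $\gamma\le3l'd(\lambda,\nu)$ and $\|x\|\le3\|u_\lambda\|+\gamma$. With $\theta=\gamma/(\gamma+\frac\sigma2\|u_\lambda\|)$, convexity gives $x+\theta(2u_\lambda-x)\in K(\lambda)$. The distance from $x$ to this point is at most
$$\theta(5\|u_\lambda\|+\gamma)\le\frac{10\gamma}\sigma\le\frac{30l'}\sigma\,d(\lambda,\nu).$$
Hence $K$ is Lipschitz. □

These converse theorems show that the two structural assumptions of Theorem 3.1 cannot be dropped. For $0<\tau<1$, let
$$W_\tau(t)=\sum_{n\ge0}2^{-n\tau}\cos(2^n\pi t).$$
By Hardy's theorem [19], $W_\tau$ is $\tau$-Hölder and satisfies no pointwise Hölder estimate of higher degree at any point.

**Example 4.1.** (Strong convexity cannot be relaxed to strong quasiconvexity.) Apply Theorem 4.1(a) with $E=\mathbb R$ and $v$ a small multiple of $W_{\delta/\beta}$. The resulting planar problem satisfies the hypotheses of [8, Theorem 3.2] with $\alpha=1$, and its constraint map has a convex graph. Yet $\deg S(\lambda)=\delta/\beta$ for every $\lambda$. Thus, for all $\beta\ge2$ and $0<\delta\le1$, the degree obtained in [8] for Lipschitz constraints can be exact at all parameters simultaneously.

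**Example 4.2.** (Semiconvexity cannot be relaxed to Lipschitz continuity.) Let $F$ be the identity on $\mathbb R^2$, so that the problem is to minimize $|x|^2$. For unit vectors, condition (b) of Theorem 4.2 reads $|u_\lambda-u_\nu|^2\le2l|\lambda-\nu|$. It holds for
$$u_\lambda=\big(\cos W_{1/2}(\lambda),\ \sin W_{1/2}(\lambda)\big),\qquad\lambda\in[0,1].$$
We obtain a Lipschitz family of compact convex sets whose point of minimal norm has Hölder degree $1/2$ at every parameter.

## 5. Concluding Remarks

Under (A1)–(A4), every scalarized solution satisfies a pointwise Lipschitz estimate at almost every parameter. The exceptional parameters depend on the weight, however, and together they can fill the parameter set. This is why the guaranteed degree of the full solution set drops to $2/3$ for two criteria and to $1/2$ for three. The converse theorems show that strong convexity and strong quasiconvexity produce different classes of solution paths, although they give the same worst-case degree.

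Three questions remain open. We do not know whether, for two criteria, the endpoint estimate $\mathscr H(S(\nu),S(\lambda))=O(|\nu-\lambda|^{2/3})$ holds almost everywhere. We have not determined the almost everywhere degree under strong convexity of order $\beta>2$. Finally, Lemma 3.2 uses a finite-dimensional parameter space, and we have no analogue of Theorem 3.1 for infinitely many parameters.
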